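# Missing Factors in the Stick-Breaking Characterization of the Two-Parameter Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among proper species sampling models with infinitely many species, only the two-parameter (Pitman–Yor) family has independent stick-breaking factors $W_1,W_2,\ldots$ in order of appearance. It is shown that any one factor other than the first can be left out of this hypothesis. Examples show that $W_1$ cannot be left out, that $W_2,W_3,W_4$ cannot be left out together, and that $k$-wise independence is insufficient for every $k$, even for stationary ergodic factors.

## 1 Introduction

Write the frequencies of a species sampling model, in their order of appearance, as

$$\tilde P_j=W_j\prod_{i<j}(1-W_i). \tag{1}$$

Throughout this paper it is assumed that $0<W_j<1$ a.s. for all $j$, so the model is proper and has infinitely many species. McCloskey [7] found that the *factors* $W_j$ are i.i.d. only for the Dirichlet process. Theorem 17 of Pitman [10], proved in [9], identifies the models with independent factors as the two-parameter family.

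Two improvements of that theorem are closest to the present work. Gnedin, Haulk and Pitman [5] showed that it suffices for $W_1$ to be independent of $(W_2,W_3,\ldots)$. Gil-Leyva, Lijoi, Mena and Prünster [4] showed that, under regularity conditions, it suffices for $(W_j)$ to be a Markov chain. Both hypotheses concern the joint law of all the factors. The question here is what happens when independence is required of only some of them.

Section 2 collects notation and known facts. Section 3 shows that independence of $(W_j,\ j\notin E)$ still characterizes the two-parameter family if $E$ is finite and contains neither $1$ nor two consecutive integers. For instance, independence of $W_1,W_3,W_4,\ldots$ is enough, with no assumption about $W_2$ or about marginal laws.

The remaining sections set limits on further improvement. Section 4 gives, for every $k$, a model outside the family in which $W_2,W_3,\ldots$ are independent and any $k$ factors are independent. It also gives stationary, ergodic, $k$-wise independent beta$(1,\theta)$ factors whose law is singular with respect to the whole family. Section 5 gives a model outside the family in which $W_1,W_5,W_6,\ldots$ are independent. So neither the restriction on $1$ nor the restriction on consecutive integers can simply be dropped. A classification of all sets $E$ is not obtained. In particular, $E=\{2,3\}$ is left open.

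## 2 Stick-Breaking Factors

### 2.1 Preliminaries

Let $\Delta$ be the set of non-increasing, strictly positive sequences with sum 1, with the $\ell^1$ metric. For $q\in\Delta$, let $q^{(i)}$ be obtained by deleting $q_i$ and renormalizing. For $0<w<1$, let $w\oplus q$ be the ranking of $(w,(1-w)q_1,(1-w)q_2,\ldots)$, and put $0\oplus q=q$.

A *model* is the law of a random element $P$ of $\Delta$. Its factors are defined by (1), with $(\tilde P_j)$ a size-biased permutation of $P$. Let $Q_n\in\Delta$ be obtained by ranking and normalizing $(\tilde P_j,\ j>n)$. Then

$$\text{given }(W_1,\ldots,W_n,Q_n),\text{ the }W_j,\ j>n,\text{ are the factors of a size-biased permutation of }Q_n. \tag{2}$$

### 2.2 The two-parameter family

**Theorem 1** [9, 10]. *The factors of a model are independent iff they are independent with $W_j$ distributed as beta$(1-\alpha,\theta+j\alpha)$, for some $0\le\alpha<1$ and $\theta>-\alpha$.*

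This model is denoted PD$(\alpha,\theta)$. Under it, $Q_1$ is independent of $W_1$ and has law PD$(\alpha,\theta+\alpha)$. For $\pi=\mathrm{PD}(0,\theta)$ this reads

$$\int\pi(dp)\sum_iH(p_i,p^{(i)})=\iint H(x,q)\,\kappa(dx)\pi(dq),\qquad \kappa(dx):=\theta x^{-1}(1-x)^{\theta-1}dx. \tag{3}$$

Under PD$(\alpha,\theta)$, almost surely

$$\ell_z(q):=(z-\alpha)\sum_iq_i^z\longrightarrow\ell(q)\in(0,\infty)\qquad\text{as }z\downarrow\alpha. \tag{4}$$

For $\alpha=0$ this holds with $\ell=\theta$, because $\log q_i\sim-i/\theta$. For $\alpha>0$ it holds because $iq_i^\alpha$ has a positive finite limit. In that case PD$(\alpha,\theta)$ has density proportional to $\ell^{\theta/\alpha}$ relative to PD$(\alpha,0)$. Under PD$(\alpha,0)$, $\ell$ is a multiple of a Mittag-Leffler variable, so $\ell^s$ is integrable iff $s>-1$. See [11, Propositions 10 and 14].

For an infinite configuration $\xi$ of points in $(0,\infty)$ with finite sum $S=S(\xi)$, let $\bar\xi\in\Delta$ be its ranked normalization. Write $\xi+x$ and $\xi-x$ for addition and removal of points. Let $\xi$ be Poisson with intensity

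$$\Lambda(dx)=\theta x^{-1}e^{-x}dx\quad(\alpha=0),\qquad \Lambda(dx)=x^{-1-\alpha}e^{-x}dx\quad(\alpha>0). \tag{5}$$

If $\alpha=0$, then $\bar\xi$ has law PD$(0,\theta)$ and is independent of the gamma variable $S$. If $\alpha>0$, then $\bar\xi$ has law PD$(\alpha,\theta)$ after a change of measure proportional to $S^{-\theta}e^S$ [8, 11]. Mecke's formula is

$$\mathbb E\sum_{x\in\xi}H(x,\xi-x)=\int\mathbb EH(x,\xi)\,\Lambda(dx).$$

## 3 Isolated Missing Factors

**Theorem 2** *Let $E$ be a finite subset of $\{2,3,\ldots\}$ containing no two consecutive integers. If the factors $W_j$, $j\notin E$, of a model are independent, then the model is* PD$(\alpha,\theta)$ *for some $(\alpha,\theta)$.*

It is enough to treat $E=\{2\}$. To see this, let $m=\max E$ and condition on $V=(W_j:j\le m-2,\ j\notin E)$. By (2), the variables $W_{m-1},W_m,\ldots$ are conditionally the factors of a model, and all but the second of them are independent. By the case $E=\{2\}$, this is a two-parameter model. Its parameters are determined by the law of $W_{m-1}$, so they do not depend on $V$. Thus $m$ can be removed from $E$, and induction applies.

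Suppose from now on that $W_1,W_3,W_4,\ldots$ are independent. Then $Q_2$ is independent of $W_1$. By (2) and Theorem 1, its law $\pi$ is PD$(\alpha,\theta)$ for some $(\alpha,\theta)$. By (2) again, it suffices to show that $Q_1$ has a two-parameter law and is independent of $W_1$.

### 3.1 A moment identity

Let $\Delta_\alpha$ be the set where (4) holds. It is stable under insertion and deletion, so $Q_1\in\Delta_\alpha$ a.s. Define

$$\mu_z(dq)=\mathbb E[(1-W_1)^z;\ Q_1\in dq].$$

For real $z>0$ and $h\ge0$,

$$\int\mu_z(dq)\sum_iq_i^zh(q^{(i)})=\mathbb E\sum_{i\ne j}P_i^zP_j\,h(P^{(i,j)})=\mathbb E[W_1^{z-1}(1-W_1)]\,\pi(h), \tag{6}$$

where $P^{(i,j)}$ is $P$ renormalized after both terms are deleted. The first equality takes $P_j$ as the first pick. The second takes $P_i$ as the first pick and $P_j$ as the second.

For $\alpha<z\le1$ and bounded $h$, put

$$K_zh(q)=(z-\alpha)\sum_iq_i^z\,\frac{h(q^{(i)})}{1+\ell_z(q^{(i)})}\qquad(q\in\Delta_\alpha).$$

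Since $1+\ell_z(q^{(i)})\ge\ell_z(q)$, we have $|K_zh|\le\sup|h|$. Let $\pi_z$ be the probability measure proportional to $(1+\ell_z)^{-1}\pi$. By (6), $\sigma=\mu_z$ satisfies the linear condition

$$\sigma(K_zh)=\sigma(K_z1)\,\pi_z(h)\quad\text{for all bounded measurable }h. \tag{7}$$

**Lemma 3** *Suppose finite signed measures $\sigma_z$ on $\Delta_\alpha$ satisfy (7) and converge in total variation to $\tau$ as $z\downarrow\alpha$. Then $\tau$ is a constant multiple of $\ell^{-1}\pi$.*

**Proof.** Let $h$ be bounded and continuous. Each single term of $K_zh(q)$ tends to 0 as $z\downarrow\alpha$. As $i\to\infty$ and $z\downarrow\alpha$, we have $q^{(i)}\to q$ and $\ell_z(q^{(i)})\to\ell(q)$. Hence $K_zh\to h\ell/(1+\ell)$ boundedly. In the limit, (7) says that $\ell(1+\ell)^{-1}\tau$ is a multiple of $(1+\ell)^{-1}\pi$. $\Box$

### 3.2 The case $\alpha>0$

By Lemma 3, the non-zero finite measure $\mu_\alpha$ is a multiple of $\ell^{-1}\pi$. By the facts following (4), this forces $\theta>0$, and the normalization of $\ell^{-1}\pi$ is $\pi'=\mathrm{PD}(\alpha,\theta-\alpha)$. Under $\pi'$ the first factor is independent of the remainder, whose law is $\pi$. So $\pi'$ satisfies (7), and hence so does

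$$\sigma_z=\mu_z-\mathbb E[(1-W_1)^z]\,\pi'.$$

These measures have total mass zero, and $z\mapsto\sigma_z$ is analytic in total variation for $\operatorname{Re}z>0$. If $\sigma_z$ were not identically zero, then $(z-\alpha)^{-d}\sigma_z$ would have a non-zero limit $\tau$ at $\alpha$ for some $d\ge0$. By Lemma 3, $\tau$ would be a multiple of $\pi'$ with total mass zero, which is impossible. So $\sigma_z\equiv0$.

Letting $z\downarrow0$ shows that $Q_1$ has law $\pi'$. Taking $z=1,2,\ldots$ shows that $Q_1$ is independent of $W_1$.

### 3.3 The Dirichlet case

For $\alpha=0$, Lemma 3 shows that $Q_1$ has law $\pi$. But $\mu_z$ is not known to be analytic at 0, so a quantitative argument is needed. Use a regular conditional distribution to define

$$f_z(q)=\mathbb E[(1-W_1)^z\mid Q_1=q].$$

By (3) and (7), for each $0<z\le1$ there is a constant $b(z)$ such that $g=f_z-b(z)$ satisfies

$$\int_0^1w^{z-1}(1-w)^{\theta-1}g(w\oplus q)\,dw=0\quad\text{for }\pi\text{-a.e. }q. \tag{8}$$

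This constant is an average of $f_z$ under a law absolutely continuous with respect to $\pi$.

Let $\xi$ be Poisson as in (5), let $\eta$ be its restriction to $(\delta,\infty)$ for some $0<\delta<1$, and put $c=\theta/32$.

**Lemma 4** *Let $0<z\le1$, let $g$ satisfy (8) with $|g|\le1$ a.e., and put $G(\xi)=S^{-\theta-z}g(\bar\xi)$. Then a.s. on $\{S(\eta)>1\}$,*

$$|\mathbb E[G(\xi)\mid\eta]|\le\delta^{-\theta-1}e^{1-c/z}.$$

**Proof.** We may assume $|g|\le1$ everywhere. Let $\lambda_0$ and $\lambda_1$ be the restrictions of $z\delta^{-z}x^{z-1}dx$ to $(0,\delta]$ and $(\delta,\infty)$, so $\lambda_0$ is a probability measure. Define commuting operators $A_iH(\xi)=\int H(\xi+x)\lambda_i(dx)$. The substitution $w=x/(S+x)$ turns (8) into $(A_0+A_1)G=0$ a.s.

Let $n=\lfloor c/z\rfloor$ and $\rho=2nz/\theta\le1/16$. For $1\le k\le n$, the substitution $x_i=\delta e^{t_i}$ gives

$$A_1^k|G|\le\delta^{-\theta-z}z^k\int_{(0,\infty)^k}e^{-\theta\max_it_i/2}\,dt=\delta^{-\theta-z}k!\,(2z/\theta)^k\le\delta^{-\theta-1}\rho^k. \tag{9}$$

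The final bound also holds for $k=0$ when $S>1$. By Mecke's formula, almost sure identities persist when points are added at almost all locations. So Fubini's theorem yields

$$G=(I-A_0-A_1)^nG=\sum_{k=0}^n\binom nk(I-A_0)^{n-k}(-A_1)^kG\quad\text{a.s.} \tag{10}$$

Let $\nabla_xH(\zeta)=H(\zeta+x)-H(\zeta)$. For a Poisson process $\zeta$, the Fock space identity [6, Theorem 1.1] states that

$$\mathbb EH(\zeta)^2=\sum_{m\ge0}\frac1{m!}\,\big\|\mathbb E\nabla_{x_1}\cdots\nabla_{x_m}H(\zeta)\big\|^2,$$

with $L^2$ norms taken with respect to powers of the intensity. Apply this to the restriction of $\xi$ to $(0,\delta]$. Since $\int(d\lambda_0/d\Lambda)^2d\Lambda\le2z/\theta$, the Cauchy–Schwarz inequality gives, for $m\le n$,

$$|\mathbb E(I-A_0)^mH(\zeta)|\le\big(m!\,(2z/\theta)^m\big)^{1/2}\sup|H|\le\rho^{m/2}\sup|H|.$$

With (9) and (10), this bounds $|\mathbb E[G\mid\eta]|$ by $\delta^{-\theta-1}(\sqrt\rho+\rho)^n\le\delta^{-\theta-1}e^{-n}$. $\Box$

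**Lemma 5** *Let $A$ be analytic with $|A|\le2$ on $\operatorname{Re}z>0$, and suppose $A(z)=O(e^{-c/z})$ for real $z\downarrow0$. Then $|A(z)|\le2e^{-c\operatorname{Re}(1/z)}$.*

**Proof.** The function $e^{cs}A(1/s)$ has exponential type in the right half-plane. It is bounded on the positive axis, and its modulus has upper limit at most 2 at each point of the imaginary axis. The Phragmén–Lindelöf principle [13, §5.6], applied in each quadrant, shows that it is bounded. A further application in the half-plane gives the bound 2. $\Box$

To finish, we show by induction on $j\ge0$ that for $\pi\otimes\pi$-a.e. $(q,q')$,

$$|f_z(q)-f_z(q')|\le2e^{-jc\operatorname{Re}(1/z)}\qquad(\operatorname{Re}z>0). \tag{11}$$

This is clear for $j=0$. Assume it for $j$, and let primes denote an independent copy of $\xi,\eta,S$. On $\{S(\eta)>1,S(\eta')>1\}$, define

$$A(z)=e^{jc/z}\,\mathbb E\big[(SS')^{-\theta-z}\big(f_z(\bar\xi)-f_z(\bar\xi')\big)\,\big|\,\eta,\eta'\big]$$

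by integrating out the points below $\delta$. Almost surely $A$ is analytic and $|A|\le2$.

For $0<z\le1$, (11) gives $|f_z-b(z)|\le2e^{-jc/z}$ a.e. Subtract $b(z)$ from both terms and apply Lemma 4 to each. This gives $|A(z)|\le4\delta^{-\theta-1}e^{1-c/z}$, a.s. for all rational $z\in(0,1]$, and then for all $z\in(0,1]$ by continuity. Lemma 5 now supplies a bound that does not involve $\delta$.

Let $\delta\downarrow0$ along a sequence. Martingale convergence, applied to the integrand multiplied by $1(S>1,S'>1)$, gives

$$\big|(SS')^{-\theta-z}\big(f_z(\bar\xi)-f_z(\bar\xi')\big)\big|\le2e^{-(j+1)c\operatorname{Re}(1/z)}\quad\text{a.s. on }\{S>1,S'>1\}.$$

The pair $(S,S')$ is independent of $(\bar\xi,\bar\xi')$ and has positive density near $(1,1)$. So (11) holds for $j+1$, first for a countable dense set of $z$ and then by continuity.

Letting $j\to\infty$ shows that each $f_z$ is a.e. constant. Thus $W_1$ is independent of $Q_1$, which proves Theorem 2. $\Box$

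## 4 Independence of Any $k$ Factors

Sequences that are $k$-wise independent without being independent are well known, including stationary ones [3]. The difficulty here is that they must be the factors of a size-biased permutation.

### 4.1 A perturbation that $k$ factors cannot detect

Fix $j_1<\cdots<j_k$ and a bounded measurable $h$. Let $\Phi(\xi)$ be the expectation of $h(W_{j_1},\ldots,W_{j_k})$ for a size-biased permutation of $\bar\xi$.

**Lemma 6** *For each $n$, the function $\Phi(\zeta+y_1+\cdots+y_n)$ is a finite sum of bounded measurable functions of $(\zeta,y)$. Each summand depends on $y$ only through the block sums of some partition of $\{1,\ldots,n\}$ into at most $3k+1$ blocks.*

**Proof.** As in [8], give each point $x$ an independent exponential clock of rate $x$. The order of ringing is size-biased. Condition on the clocks of $\zeta$. Let $\tau_l$ be the time of the $j_l$th ring overall, with $\tau_0=0$ and $\tau_{k+1}=\infty$.

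Split the expectation according to the *pattern*, which records for each $y_a$ either the time $\tau_l$ at which it rings or the interval $(\tau_l,\tau_{l+1})$ in which it rings. Given the pattern, each $\tau_l$ is either a specified ringing time of $\zeta$, or the time of a specified $y_a$, constrained to a specified gap between ringing times of $\zeta$.

Fix these times. The remaining added points follow the pattern with probability

$$\prod_a\big(e^{-\tau_{l(a)}y_a}-e^{-\tau_{l(a)+1}y_a}\big),$$

where $l(a)$ is the interval assigned to $y_a$. The factors $W_{j_l}$ depend on $y$ only through the at most $k$ points that ring at the times $\tau_l$, and through the total assigned to each interval.

Expand the product. In each term the class of every bounded interval splits into at most two parts, so there are at most $k+2k+1$ blocks. Now integrate the ringing times of the at most $k$ singled-out points against their densities $y_ae^{-y_at}$, and average over the clocks of $\zeta$. Both operations preserve the stated form. $\Box$

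The next construction adapts the classical way of producing functions whose projections vanish in finitely many directions, as in [12]. Put $N=3k+5$ and

$$L=\prod_{a=1}^N\partial_a^2\prod_{a<b}(\partial_a-\partial_b),\qquad G_1(y)=(y_1\cdots y_N)^{1/N},\qquad G_0(y)=G_1(y)/y_N.$$

No exponent in $G_0$ or $G_1$ is an integer. So distinct monomials of $L$ send $G_i$ to non-zero multiples of distinct monomials in $y$, and $LG_0$ and $LG_1$ are non-zero analytic functions. Choose a point of $\{2>y_1>\cdots>y_N>1\}$ where neither vanishes. Let $\varphi\ge0$ be a smooth bump supported close enough to that point, and put $\psi=L\varphi$. Integration by parts gives

$$\int\psi G_0\,dy\ne0,\qquad\int\psi G_1\,dy\ne0. \tag{12}$$

On the other hand, for locally bounded measurable $H$,

$$\int\psi H\,dy=0\quad\text{if }H\text{ is affine in some }y_a,\text{ or depends on some pair }y_a,y_b\text{ only through their sum.} \tag{13}$$

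### 4.2 The first factor

**Theorem 7** *Let $0\le\alpha<1$, $\theta>-\alpha$ and $k\ge1$. There is a model outside the two-parameter family such that*

(i) *$(W_2,W_3,\ldots)$ has the same law as under* PD$(\alpha,\theta)$;

(ii) *any $k$ of $W_1,W_2,\ldots$ have the same joint law as under* PD$(\alpha,\theta)$.

For $\alpha=0$, part (i) has a direct sampling interpretation. If all individuals of the first species are erased from the sample, what remains follows the Blackwell–MacQueen urn scheme exactly.

**Proof.** Let $\mathbf Q$ be the Poisson law (5), reweighted in proportion to $e^{S/2}$ if $\alpha=0$ and to $S^{-\theta}e^S$ if $\alpha>0$. Under $\mathbf Q$, $\bar\xi$ has law PD$(\alpha,\theta)$.

Let $\zeta$ be Poisson with intensity $\Lambda$ restricted to $(0,1]$. Choose $b$ with $\int_0^bx\Lambda(dx)=\int_b^1x\Lambda(dx)$, and put $s(\zeta)=(-1)^{\#(\zeta\cap(b,1])}$. Then $\mathbb Es(\zeta)=e^{-2\Lambda(b,1]}>0$. By Mecke's formula,

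$$\mathbb E\Big[s(\zeta)\sum_{x\in\zeta}xH(\zeta-x)\Big]=0\quad\text{for bounded }H. \tag{14}$$

Write $\zeta+y$ for $\zeta+y_1+\cdots+y_N$, and define a signed measure on configurations by

$$\mathbf M(H)=\int\psi(y)\,\mathbb E[s(\zeta)S(\zeta+y)H(\zeta+y)]\,dy.$$

It is carried by configurations with exactly $N$ points above 1. Its density relative to the Poisson law is bounded in modulus by a constant times $S\,1(S>1)$, so its density relative to $\mathbf Q$ is bounded.

By Lemma 6 and (13), $\mathbf M(\Phi)=0$, since the extra factor $S$ depends on $y$ only through its sum. In particular $\mathbf M(1)=0$. So $\mathbf Q+t\mathbf M$ is a probability measure for small $t>0$, and the law of $\bar\xi$ under it satisfies (ii).

For (i), take $H(\xi)=S^{-1}\sum_{x\in\xi}x\,h(\overline{\xi-x})$, which is the conditional mean of $h(Q_1)$. In $\mathbf M(H)$, the term $x=y_a$ is linear in $y_a$ and vanishes by (13). The sum over $x\in\zeta$ vanishes by (14). So the law of $Q_1$ is unchanged, and (i) follows from (2).

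Finally, let $H(\xi)=G_1(\bar\xi_1,\ldots,\bar\xi_N)/(\bar\xi_1+\cdots+\bar\xi_N)$. By (14), $\mathbb E[s(\zeta)S(\zeta)]=0$, so

$$\mathbf M(H)=\mathbb Es(\zeta)\int\psi G_1\,dy\ne0.$$

Thus the model is not PD$(\alpha,\theta)$. The law of $W_1$ excludes all other parameters. $\Box$

### 4.3 Stationary factors

**Theorem 8** *Let $\theta>0$ and $k\ge1$. There is a model whose factors form a stationary ergodic sequence of $k$-wise independent beta$(1,\theta)$ variables, and which is carried by a set that is null for every two-parameter model.*

**Proof.** The construction perturbs the scale invariant Poisson process at every scale. See [1] for the relation of that process to PD$(0,\theta)$.

Let $\mathbf P_0$ be the Poisson law with intensity $\theta\,dx/x$ on $[1,2)$. Obtain $\mathbf P_1$ by adding $t\psi(y)\,dy$ on the configurations with $N$ points. For small $t>0$ this is a probability measure. By (13), its factorial moment measures of order less than $N$ equal those of $\mathbf P_0$.

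Let $\eta_n$, $n\in\mathbb Z$, be i.i.d. with law $\mathbf P_1$, and let $U$ be independent and uniform on $[0,1]$. Let $\eta$ be the union of the *cells* $2^{n+U}\eta_n$. Give each $x\in\eta$ the ringing time $T_x=E_x/x$, with i.i.d. standard exponential marks $E_x$.

*Stationarity.* The marked process is stationary and ergodic under dilations, being a factor of a constant-height suspension of a Bernoulli shift. The points $\log T_x$ form a simple stationary point process of intensity $\theta$. Its Palm law is invariant and ergodic under the shift to the next point [2, Chapter 1].

By Campbell's formula and scaling, this Palm law is obtained as follows. Choose $\eta$ together with a point $x\in\eta$, with weight $\theta^{-1}xe^{-x}$. Set $T_x=1$, and run the other clocks independently. Define the model by normalizing the *survivors*, the points that ring after time 1. They differ from $\eta\cap(0,1]$ in finitely many points, so they form an infinite configuration with finite sum.

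By lack of memory, the survivors ring in size-biased order. Thus $W_j$ is the $j$th survivor to ring, divided by the sum of the points that ring at that time or later. This ratio is scale invariant, so $(W_j)$ is stationary and ergodic.

*Independence.* Take $h$ bounded and continuous. Let $\xi^*$ denote $\xi$ after each point $x$ is independently retained with probability $e^{-x}$. Then

$$\mathbb Eh(W_{j_1},\ldots,W_{j_k})=\theta^{-1}\mathbb E\Psi(\eta),\qquad\Psi(\eta):=\sum_{x\in\eta}xe^{-x}\,\mathbb E[\Phi((\eta-x)^*)\mid\eta].$$

If all cells had law $\mathbf P_0$, then by Mecke's formula and (5) the right side would be the PD$(0,\theta)$ expectation.

Regard $\Psi$ as a function of $N$ points in one cell. It has a decomposition as in Lemma 6, with at most $3k+4<N$ blocks. The retained points need $3k+1$ blocks, the distinguished point needs one, and the expansion of $\prod(1-e^{-y_a})$ over the discarded points needs two. By (13), changing the law of one cell from $\mathbf P_0$ to $\mathbf P_1$ leaves $\mathbb E\Psi$ unchanged. So does changing all cells with $|n|\le M$.

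Under either law, the expectation of $\sum xe^{-x}$ over cells with $|n|>M$ tends to 0. This controls both the weight of distinguished points in those cells and their retained mass. Coupling the clocks shows that $\Phi(\xi')\to\Phi(\xi)$ whenever the total mass of the points at which $\xi'$ and $\xi$ differ tends to 0. Dominated convergence therefore allows $M\to\infty$. So any $k$ factors are i.i.d. beta$(1,\theta)$.

*Singularity.* For a configuration, let $Z(\epsilon)$ be the sum of $G_0(x_1,\ldots,x_N)$ over its tuples with $x_1>\cdots>x_N>x_1/2$ and $x_1>\epsilon$. Each such tuple meets at most two adjacent cells. By the strong law for one-dependent sequences, $Z(\epsilon)/\log_2(1/\epsilon)$ has a constant a.s. limit for $\eta\cap(0,1]$.

Tuples meeting two cells involve only moment measures of order less than $N$. So this limit differs from its Poisson value by $t\int\psi G_0\,dy\ne0$. The limit is unaffected by rescaling or by changing finitely many points, so it separates the model from PD$(0,\theta)$. Similarly $\#\{i:P_i>\epsilon\}\sim\theta\log(1/\epsilon)$ a.s., which separates it from every other two-parameter model. $\Box$

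## 5 Consecutive Missing Factors

**Theorem 9** *Let $0<\theta<1$. There is a model outside the two-parameter family in which $W_1,W_5,W_6,\ldots$ are independent and $W_j$ is beta$(1,\theta)$ for $j\ge5$.*

The model is a mixture of populations with three large species and a very small remainder. Each such population nearly has the required property, and the defect is removed by successive corrections.

### 5.1 Preliminaries

Let $\pi=\mathrm{PD}(0,\theta)$ and fix $0<\gamma<1-\theta$. For i.i.d. beta$(1,\theta)$ variables $B_l$, define

$$Df(q)=\mathbb Ef(B_1\oplus q),\qquad Tf(x,q)=\mathbb Ef\big(x\oplus(B_1\oplus(B_2\oplus(B_3\oplus q)))\big).$$

If $P$ has density $f$ relative to $\pi$, then $(W_1,Q_4)$ has density $Tf$ relative to beta$(1,\theta)\otimes\pi$. So we need a non-constant density $f$ with $(Tf)^\circ=0$, where $e^\circ(x,q)=e(x,q)-\pi(e(x,\cdot))$.

Let $\mathcal C$ be the bounded uniformly continuous functions on $\Delta$, and $\mathcal H$ the dense subspace of bounded $\gamma$-Hölder functions, with its Hölder norm. Let $X$ consist of the functions $e(x,q)=e_0(q)+e_1(x,q)$ with $e_0\in\mathcal H$ and $e_1\in L^1(\kappa;\mathcal C)$. The decomposition is unique because $\kappa$ is infinite. Put

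$$\|e\|=\|e_0\|_{\mathcal H}+\int\|e_1(x,\cdot)\|_\infty\,\kappa(dx).$$

Bounded jointly $\gamma$-Hölder functions embed continuously in $X$, so $T$ maps $\mathcal H$ into $X$. For $f\in\mathcal H$, both $e=Tf$ and $e=(Tf)^\circ$ satisfy

$$\int x\,e(x,\cdot)\,\kappa(dx)=De_0. \tag{15}$$

For $Tf$ both sides equal $D^4f$, and centering subtracts $\pi(f)$ from each.

### 5.2 Populations with three large species

Let $\Sigma=\{y_1>y_2>y_3>0:\sum y_i=1\}$, with measure $dy=dy_1dy_2$. Fix a smooth probability density $\chi$ supported in $(1,2)$. For $\lambda\in C_c^\infty(\Sigma)$ and $g\in\mathcal H$, consider the image of $\lambda(y)dy\,\chi(s)ds\,g(q)\pi(dq)$ under

$$p=((1-\epsilon)y,\ \epsilon q),\qquad\epsilon=\delta s.$$

Always take $\delta$ so small that $\epsilon<p_3/2$ on the support. By three applications of (3), this image has $\pi$-density

$$[\lambda,g,\delta](p)=\theta^{-3}y_1y_2y_3\,\lambda(y)\,(1-\epsilon)\,\epsilon^{1-\theta}\delta^{-1}\chi(\epsilon/\delta)\,g(q).$$

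Call this function a *block*. On its support, $p\mapsto q$ has Lipschitz constant $O(1/\delta)$. So for fixed $\lambda$ its Hölder norm is $O(\delta^{-\theta-\gamma})\|g\|_{\mathcal H}$.

Let $u_\lambda$ be the $\kappa$-density of the sum of the three marginals of $\lambda$. Define $A_\delta g$ by

$$A_\delta g(x,q)\,\kappa(dx)=\theta\,a(x/\delta,q)\frac{dx}x,\qquad a(t,q)=\int_{s>t}\chi(s)(1-t/s)^{\theta-1}g((t/s)\oplus q)\,ds.$$

Then $|a(t,q)-g(q)1(t<1)|\le C\|g\|_{\mathcal H}\,t^\gamma1(t<2)$, so $(A_\delta g)_0=g$. For $R>0$, the difference $d=A_\delta g-A_{\delta e^{-R}}g$ vanishes for $x>2\delta$. By Frullani's integral and the last estimate,

$$d_0=0,\qquad\int d(x,\cdot)\kappa(dx)=\theta Rg,\qquad\|d\|\le\theta R\|g\|_\infty+C\|g\|_{\mathcal H}. \tag{16}$$

**Lemma 10** *For fixed $\lambda$, uniformly in $g$ as $\delta\downarrow0$,*

$$\Big\|T[\lambda,g,\delta]-\Big(\int\lambda\Big)A_\delta g-u_\lambda\otimes Dg\Big\|=o(1)\,\|g\|_{\mathcal H}.$$

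**Proof.** Call the three largest atoms *large*. Split the integrand defining $T$ into three parts, according as the large atoms are

(a) those inserted by $B_1,B_2,B_3$;

(b) those inserted by $x,B_1,B_2$;

(c) any other triple.

On the support of the block, the large atoms exceed the others by a fixed margin. So for fixed $(B_l)$, each part has Hölder norm $O(\delta^{-\theta-\gamma})\|g\|_{\mathcal H}$ in $(x,q)$.

In case (c), some $B_l$ inserts a small atom into a sequence that already contains a large one. This forces $B_l=O(\delta)$, an event of probability $O(\delta)$. So (c) contributes $O(\delta^{1-\theta-\gamma})\|g\|_{\mathcal H}$.

In case (a), let $\omega$ be the probability that the three large atoms come first in a size-biased permutation, once $x$ is removed. It is a function of $(B_l)$ alone, and equals $1-O(\delta)$ wherever part (a) is non-zero. Dividing the integrand by $\omega$ therefore changes the contribution by $O(\delta^{1-\theta-\gamma})\|g\|_{\mathcal H}$. After this division, the contribution is the $\kappa\otimes\pi$-density obtained by summing over small atoms $x$ and then deleting $x$ and the large atoms. By (3), with $x=\epsilon w$, this density is $(\int\lambda)A_\delta g$.

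In case (b), $x=(1-\epsilon)y_i$ for some $i$. The other two large atoms are picked next with probability $1-O(\delta)$, which depends only on $(i,y,\epsilon)$. One size-biased atom is then deleted from the remainder. So the contribution is $u_{\lambda,\delta}\otimes Dg$, where $u_{\lambda,\delta}\to u_\lambda$ in $L^1(\kappa)$.

These identities extend from a.e. $q$ to all $q$ by continuity, since $\pi$ has full support. $\Box$

**Lemma 11** *There is a constant $C$ with the following properties.*

(i) *Each $h\in\mathcal C$ is a uniform limit of functions $Dg$ with $g\in\mathcal H$ and $\|g\|_\infty\le C\|h\|_\infty$.*

(ii) *Each $u\in L^1(\kappa)$ with $\int u\,d\kappa=\int xu\,d\kappa=0$ is a limit in $L^1(\kappa)$ of functions $u_\lambda$ with $\lambda\in C_c^\infty(\Sigma)$, $\int\lambda=0$ and $\|\lambda\|_1\le C\|u\|_1$.*

**Proof.** (i) Put $g(p)=\theta^{-1}\epsilon^{1-\theta}\delta^{-1}\chi(\epsilon/\delta)h(p^{(1)})$ with $\epsilon=1-p_1$. In $Dg$, the event that the inserted atom is the largest contributes exactly $h$. Any other contribution requires $B_1\le2\delta$. Hence $\|Dg-h\|_\infty=O(\delta^{1-\theta})\|h\|_\infty$. For a fixed small $\delta$, a Neumann series gives a bounded right inverse of $D$ on $\mathcal C$. Now use the density of $\mathcal H$.

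(ii) Let $J:L^1(\Sigma)\to L^1(0,1)$ be the sum of the marginals. Take one atom $x$ with signed density $v$, and split $1-x$ uniformly into two. This shows that the range of $J$ contains that of $I+K$, where $K$ has kernel

$$K(x,\cdot)=2(1-x)^{-1}1_{(0,1-x)}.$$

The map $x\mapsto K^2(x,\cdot)$ extends continuously from $[0,1]$ into $L^1$, so $K^2$ is compact. Hence the range of $I+K$ is closed and has finite codimension, and the range of $J$ is closed.

A bounded $r$ annihilates this range iff $r(y_1)+r(y_2)+r(1-y_1-y_2)=0$ a.e. Applying $\partial_1\partial_2$ in the sense of distributions shows that $r$ is affine. So the range contains the Lebesgue density of $u\kappa$. The open mapping theorem gives a preimage with the required bound, and its integral is $\frac13\int u\,d\kappa=0$. Approximate it by smooth functions with compact support and integral zero. $\Box$

### 5.3 Successive corrections

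**Lemma 12** *There is a constant $C$ such that, for every $e\in X$ satisfying (15), some finite sum of blocks $f$ has*

$$f\ge0,\qquad\pi(f)\le C\|e\|,\qquad\|(Tf-e)^\circ\|\le\tfrac12\|e\|.$$

**Proof.** Assume $\|e\|=1$ and fix a small $\eta>0$. The constants in $O(\eta)$ will depend on neither $\eta$ nor $e$. Constants $C_\eta$ may depend on $\eta$ but not on $e$.

Positivity is arranged as follows. With each block $[\lambda,g,\delta]$ used below, also add a *companion* $[\lambda^+,\|g\|_\infty,\delta]$, where $\lambda^+\ge|\lambda|$ and $\int\lambda^+\le2\|\lambda\|_1$. Their sum is non-negative, with integral at most $3\|\lambda\|_1\|g\|_\infty$. For a companion, the main terms in Lemma 10 do not depend on $q$. So its centered image under $T$ has norm $o(1)\|g\|_\infty$. Each $\delta$ below is taken small enough that these errors total $O(\eta)$.

*Step 1.* Fix a probability density $\lambda_0\in C_c^\infty(\Sigma)$. By Lemma 10, there is a $\delta$, not depending on $e$, such that $e'=e-T[\lambda_0,e_0,\delta]$ has $\|e_0'\|_{\mathcal H}\le\eta$. Put $v=e_1'$. Then $\|v\|\le C_\eta$. Since $e'$ satisfies (15), $\|\int xv\,d\kappa\|_\infty\le2\eta$.

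*Step 2.* Choose $m\in\mathcal H$ uniformly within $\eta$ of $\int v\,d\kappa$. Put $g=m/(\theta R)$, with $R$ so large that $\|g\|_{\mathcal H}\le1$. For a sufficiently small new $\delta$, the image under $T$ of

$$[\lambda_0,g,\delta]-[\lambda_0,g,\delta e^{-R}]$$

is within $\eta$ of the function $d$ in (16). Moreover $v'=v-d$ satisfies

$$\|v'\|\le C_\eta,\qquad\Big\|\int v'd\kappa\Big\|_\infty\le\eta,\qquad\Big\|\int xv'd\kappa\Big\|_\infty\le3\eta.$$

*Step 3.* Approximate $v'$ within $\eta$ by a simple $\mathcal C$-valued function. Apply, in the variable $x$, a fixed bounded projection of $L^1(\kappa)$ onto the subspace in Lemma 11(ii). This shows that $v'$ is within $O(\eta)$ of a finite sum $\sum u_i\otimes h_i$, with each $u_i$ in that subspace and $\sum\|u_i\|_1\|h_i\|_\infty\le C_\eta$.

By Lemmas 11 and 10, this sum is within $\eta$ of $T\sum[\lambda_i,g_i,\delta_i]$ for suitable blocks with $\int\lambda_i=0$ and $\sum\|\lambda_i\|_1\|g_i\|_\infty\le C_\eta$.

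Let $f$ be the sum of the blocks from all three steps and their companions. Then $f\ge0$, $\pi(f)\le C_\eta$ and $\|(Tf-e)^\circ\|=O(\eta)$. Choose $\eta$ small enough. $\Box$

**Proof of Theorem 9.** Start with the probability density $F_0=[\lambda_0,1,\delta]$. Given $F_n$, apply Lemma 12 to $e=-(TF_n)^\circ$ and put $F_{n+1}=F_n+f$. Then $\|(TF_n)^\circ\|=O(2^{-n})$, and $F_n$ increases to a limit $F$ with $1\le\pi(F)<\infty$.

The operator $T$ is a contraction from $L^1(\pi)$ to $L^1(\text{beta}(1,\theta)\otimes\pi)$, and the norm of $X$ dominates the norm of the latter space. Hence $(TF)^\circ=0$. In the model with density $F/\pi(F)$, therefore, $Q_4$ has law $\pi$ and is independent of $W_1$. By (2), the factors have the stated properties.

The only two-parameter model in which $Q_4$ has law $\pi$ is $\pi$ itself. But every block vanishes on $\{p_4>p_3/2\}$, so $F$ does too, and this set has positive $\pi$-measure. $\Box$
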